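\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp worst-case coherence thresholds for stochastic limit cycle oscillators with scalar diffusive coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medvedev estimated, to leading order in the noise, that $N$ identical oscillators with a dissipative coupling matrix $D$ are coherent when the coupling strength satisfies $g\gg N\kappa(D)$. We determine how far this condition can be relaxed at a fixed noise intensity. Our oscillators have a hyperbolic attracting cycle, start in phase, receive independent additive noise, and are coupled equally in all variables through an undirected graph with nonnegative weights. For such networks the factor $N$ can be replaced by $N^{1/3}$. In terms of the largest effective resistance $R$, the condition $g\gg N^{1/2}R$ suffices. Both orders are optimal in the worst case over oscillators and networks, although linearization predicts that no power of $N$ is needed. The obstruction is a deterministic detuning, caused by the noise, between oscillators at different positions in the graph. We prove an expansion of the phase differences that identifies this detuning, with constants independent of the network. A tapered cable and a pair of stars attain the two thresholds.
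\end{abstract}

\section{Introduction}

Take $N\ge2$ copies of an oscillator, each driven by its own noise, and couple them diffusively:
\begin{equation}\label{net}
dx_i=\Big[f(x_i)+g\sum_j d_{ij}(x_j-x_i)\Big]dt+\sigma B\,dw_i,\qquad x_i(0)=\xi(0).
\end{equation}
Here $f:\mathbb R^n\to\mathbb R^n$ is smooth, and $\xi$ is a hyperbolic attracting cycle of $\dot x=f(x)$ with least period $1$. The matrix $B$ is constant, $g,\sigma>0$, and the $w_i$ are independent Brownian motions. Throughout, $D=(d_{ij})$ is symmetric, has zero row sums and nonnegative off-diagonal entries, and its graph is connected. How large must $g$ be for the phases $\theta_i$ to stay together?

Medvedev \cite{M10} answered this question in terms of the following quantity. Let $S$ be the $(N-1)\times N$ difference matrix, $(Sh)_i=h_{i+1}-h_i$. Put $\Lambda=SS^T$ and define $\hat D$ by $SD=\hat DS$. The matrix $D$ is called \emph{dissipative} if $\hat D+\hat D^T$ is negative definite, and then
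\[
\kappa(D)=-\Tr\big[\Lambda(\hat D+\hat D^T)^{-1}\big].
\]
A phase reduction to leading order in $\sigma$, on finite time intervals, leads in \cite{M10} to
\begin{equation}\label{cheb}
\Prob\{|\theta_i-\theta_j|>\delta\}\le C\,\frac{\sigma^2N\kappa(D)}{\delta^2g}.
\end{equation}
This asks for $g\gg N\kappa(D)$. For a cable, the compartmental geometry discussed in \cite{M10}, it means $g\gg N^2$.

Later work went mainly in two directions. The linearized problem is well understood \cite{BJMP,MKK,M12}. In it, the variance of $\theta_i-\theta_j$ is $O(\sigma^2R_{ij}/g)$, where $R_{ij}$ is the effective resistance. Since $R_{ij}\le2\kappa(D)$ (Lemma~\ref{count} below), the linear theory suggests that the factor $N$ in (\ref{cheb}) can be dropped. Nonlinear estimates have been obtained by contraction arguments \cite{BS,TSP}. These need the spectral gap of $-gD$ to exceed a constant determined by $f$, which for a cable again means $g\gtrsim N^2$.

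We show that the truth lies between the two. At any fixed $\sigma$, the condition
\[
g\gg N^{1/3}\kappa(D)
\]
keeps a dissipative network (\ref{net}) coherent up to time $\exp(N^{1/4})$ (Corollary~\ref{main}). For an explicit planar oscillator, and for any other that satisfies one nondegeneracy condition, no constant multiple of $N^{1/3}\kappa(D)$ guarantees this (Theorem~\ref{sharp}). Without dissipativity we obtain the conditions $g\gg N^{1/2}\max R_{ij}$ and, if all nonzero weights are at least $1$, $g\gg N^{4/3}$. They are optimal in the same sense. All three follow from Theorem~\ref{expansion}, a nonasymptotic estimate whose constants do not depend on the network.

Parts of the mechanism are familiar. Noise shifts the frequency of a single oscillator \cite{YA}, as was proved in \cite{GPS}. Prescribed frequency differences create phase gradients \cite{BT,Ku}, and quadratic gradient terms matter in large noisy arrays \cite{LMM}. In (\ref{net}) the oscillators are identical, but the shift at a vertex depends on how well the surrounding network averages the noise. Our task is to control this effect when the spectral gap tends to zero. We do so with a Lyapunov function that is compatible with averaging, as in Weinberger's invariant regions \cite{We}, and we use its decrease to absorb the quadratic terms, as in the theory of quadratic backward equations \cite{Te}.

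Section~2 contains the expansion and the condition in terms of $\kappa$. Section~3 removes dissipativity, and Section~4 gives the examples that prove optimality.

\section{The analysis}

Let $\Theta$ be the asymptotic phase \cite{Gu}. It is a smooth map from a neighborhood of the cycle to $\mathbb R/\mathbb Z$, with $\Theta(\xi(t))=t$ and $\nabla\Theta\cdot f=1$. Let $\theta_i(t)$ be the continuous real lift of $\Theta(x_i(t))$ with $\theta_i(0)=0$. Write $\osc h=\max_ih_i-\min_ih_i$. Every bound on the phases includes the assertion that no oscillator has left this neighborhood.

Functions of one oscillator are applied vertex by vertex. Thus $|h|$ is the vector $(|h_i|)_i$, and inequalities and $O$-terms between vectors are entrywise. We write $G''[v]$ for $G''(v,v)$. In this section, positive constants $c,C,\eps_0,\delta_0$ depend only on $f$, $\xi$ and $B$.

Put $\cL=-gD$, and let $P_t=e^{-t\cL}$. This is a symmetric stochastic matrix with entries $p_t(i,j)$. The effective resistance is given by
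\[
R_{ij}/g=(\mathbf e_i-\mathbf e_j)^T\cL^+(\mathbf e_i-\mathbf e_j)=\max_h\frac{(h_i-h_j)^2}{h^T\cL h},
\]
and it is a metric \cite{KR}. The network enters our estimates through
\[
R=\max_{i,j}R_{ij},\qquad r=\frac Rg+\frac1N,\qquad m=\Tr(I+\cL)^{-1}\ge1 .
\]
Roughly, $m$ counts the modes that the coupling does not damp within one period.

Next we define the detuning. Let $Z(t)=\nabla\Theta(\xi(t))$ and $A(t)=f'(\xi(t))$. The propagator $\Phi(t,s)$ of $\dot v=Av$ is bounded for $t\ge s$, and $Z(t)^T\Phi(t,s)=Z(s)^T$. With $B_\alpha$ the columns of $B$, set
\[
K(s,\tau)=\frac12\sum_\alpha Z(s)\cdot f''(\xi(s))\big[\Phi(s,s-\tau)B_\alpha\big],\qquad
K(\tau)=\int_0^1K(s,\tau)\,ds .
\]
The kernel $K(s,\tau)$ is bounded, continuous, and $1$-periodic in $s$. Differentiating $\nabla\Theta\cdot f=1$ twice shows that $\frac d{ds}\Theta''(\xi)[v]=-Z\cdot f''(\xi)[v]$ whenever $\dot v=Av$. Hence $K(\tau)=\int_0^1K(s+\tau,\tau)\,ds$ has a bounded primitive. By the second mean value theorem,
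\begin{equation}\label{tail}
\Big|\int_s^\infty K(\tau)h(\tau)\,d\tau\Big|\le Ch(s)
\quad\text{for nonincreasing integrable } h\ge0 .
\end{equation}
Define vectors in $\mathbb R^N$ by
\begin{equation}\label{omega}
(\pi_\tau)_i=p_{2\tau}(i,i)-\frac1N,\qquad
\omega=\sigma^2\int_0^\infty K(\tau)\pi_\tau\,d\tau,\qquad
u(t)=\int_0^tP_s\omega\,ds .
\end{equation}

\begin{thm}\label{expansion}
Let $\sigma^2mr\le\delta\le\delta_0$ and $t_*\ge0$.
\begin{itemize}
\item[(a)] With probability at least $1-CN^2(1+t_*)e^{-c\delta^2/(\sigma^2r)}$,
\[
\osc\theta(t)\le C\delta\quad\text{for all }t\le t_* .
\]
\item[(b)] With probability at least $1-CN^2(1+t_*)e^{-c\delta^4/(\sigma^2r)}$,
\[
\osc\big(\theta(t)-u(t)\big)\le C\delta^{3/2}+C\sigma^2r\log^3(N+r)\quad\text{for all }t\le t_* .
\]
\end{itemize}
\end{thm}

The proof divides time into steps of a fixed length $T$ and groups the steps into blocks long enough for the network to mix. It keeps all oscillators near the cycle, so we may cut $f$ off away from the cycle and assume that its derivatives are bounded.

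\medskip\noindent\textbf{Local coordinates.}
We work near a base point $\xi(a)$. All constants are uniform in $a$, and we shift time so that $a=0$. Near $\xi(0)$ let $\vt(x)$ be the real branch of $\Theta$ that vanishes at $\xi(0)$, and put
\[
z(x)=x-\xi(\vt(x)),\qquad \Psi=(\vt,z).
\]
Extend $\Psi$ from a ball of fixed radius to a smooth compactly supported map. Its derivative at $\xi(0)$ is $\Psi'v=(Z(0)\cdot v,\Pi v)$, where $\Pi=I-\dot\xi(0)Z(0)^T$ is the stable projection of the monodromy matrix. Fix an integer $T\ge1$ such that $J=\Phi(T,0)\Pi$ has norm at most $1/8$ for every base point. If $\varphi_t$ is the flow of $f$ and $|x-\xi(0)|\le\eps\le\eps_0$, then
\begin{equation}\label{flow}
\vt(\varphi_Tx)=\vt(x),\qquad z(\varphi_Tx)=Jz(x)+O(\eps|z(x)|).
\end{equation}
Indeed, $z(\varphi_Tx)=\varphi_Tx-\varphi_T\xi(\vt(x))$. Also $Z(0)\cdot z=O(\eps|z|)$, because $x$ and $\xi(\vt(x))$ have the same phase.

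Write $P=P_T$. For fields $h$ and $e=(e_1,e_2)$ on the vertices, with $e_1$ scalar and $e_2$ valued in $\mathbb R^n$, put
\[
V(h)=P|h|^2-|Ph|^2,\qquad \cE(e)=V(e_1)+P|e_2|^2,\qquad \cA e=(Pe_1,JPe_2).
\]
Each $V(h)_i$ is a variance, so its square root is a seminorm that vanishes on constants. Since $\|J\|\le1/8$, every field $\alpha$ satisfies
\begin{equation}\label{lyap}
|\cA e+(0,\alpha)|^2\le P|e|^2-\tfrac34\cE(e)+2|\alpha|^2 .
\end{equation}

\medskip\noindent\textbf{The semigroup.}
The function $p_t(i,i)-1/N$ is nonnegative and nonincreasing, and its integral over $t>0$ is $\cL^+_{ii}$. By convexity, $\cL^+_{ii}\le N^{-1}\sum_jR_{ij}/g\le R/g$. Each entry of the positive semidefinite matrix $(p_t(i,j)-1/N)$ is bounded in modulus by the mean of the two corresponding diagonal entries. In particular $|p_t(i,j)-1/N|\le r/t$.

A block consists of $l_*=\lceil2Nr/T\rceil$ steps. Since $Nr\ge1$, its length is at most $CNr$. All entries of $P^{l_*}$ are at least $1/(2N)$. These facts give
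\begin{equation}\label{green}
\osc P^{l_*}h\le\tfrac12\osc h,\qquad
\int_0^{l_*T}p_t(i,j)\,dt+\sum_{k=1}^{l_*}p_{kT}(i,j)\le Cr .
\end{equation}
The noise received in one step is measured by
\[
q_i=\sigma^2\int_0^Tp_{2s}(i,i)\,ds,\qquad \rho(s)=q+\int_0^sP_{s'}q\,ds',\qquad \rho=\rho(T).
\]
We have $\|\rho\|_\infty\le C\sigma^2r$ and $\sum_i\rho_i\le C\sigma^2m$. For a sequence of fields $h_k$ write $\Sigma_lh=\sum_{k=0}^{l-1}P^{l-1-k}h_k$. By (\ref{green}),
\begin{equation}\label{sumrho}
\Sigma_l\rho\le C\sigma^2mr\qquad(l\le l_*).
\end{equation}
We also use a comparison principle, which follows by iterating Duhamel's formula. If $|\dot y+\cL y|\le C|y|+h$ with $h\ge0$, then
\begin{equation}\label{comp}
|y(s)|\le C'\Big(P_s|y(0)|+\int_0^sP_{s-s'}h(s')\,ds'\Big),\qquad s\le T .
\end{equation}

\medskip\noindent\textbf{One step.}
Let $\zeta(s)=\sigma\int_0^sP_{s-s'}B\,dw(s')$. Together with (\ref{net}) consider its linearization, driven by the same noise:
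\begin{equation}\label{lin}
d\eta=(A(t)-\cL)\eta\,dt+\sigma B\,dw .
\end{equation}

\begin{lem}\label{step}
Let $\sigma\sqrt r\le\eps\le\eps_0$. Start (\ref{net}) and (\ref{lin}) from deterministic fields $x,\eta$ with $|x-\xi(0)|\le\eps$ and $|\eta|\le\eps$. Put $\psi=\Psi(x)=(\vt,z)$ and $e=\psi-\Psi'\eta$, and mark values at time $T$ by $+$. Then
\begin{align}
V(x)&\le C\cE(\psi),\qquad V(x-\eta)\le C\cE(e)+C\eps^2\cE(\psi),\label{s0}\\
\E|\psi^+|^2&\le P|\psi|^2-\tfrac12\cE(\psi)+C\rho,\label{s1}\\
\E|e^+|^2&\le P|e|^2-\tfrac12\cE(e)+C\eps(\cE(\psi)+\rho),\label{s2}\\
\E\vt^+&=P\vt+Q(x)+\sigma^2b+O\big(\eps(\cE(\psi)+\rho)\big),\label{s3}\\
\|z^+\|_\infty&\le\tfrac14\|z\|_\infty+C\|\cE(\psi)\|_\infty+C\sup_{s\le T}\|\zeta(s)\|_\infty .\label{s4}
\end{align}
Here each $Q_i$ is a quadratic form, $|Q|\le CV$, and $\sigma^2|b|\le C\rho$. The forms $Q_i$ and the vector $b$ do not depend on the initial data, on $\eps$, or on $\sigma$.
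\end{lem}

\begin{proof}
We have $x=\xi(\vt)+z$ and $x-\eta=[\xi(\vt)-\dot\xi(0)\vt]+\dot\xi(0)e_1+e_2$. The bracket is a $C\eps$-Lipschitz function of $\vt$ on the relevant range. This gives (\ref{s0}).

Let $\bar x(s)$ be the noiseless solution that starts at $x$. Fix $i$, and put $x_*=(Px)_i$ and $y(s)=\bar x(s)-\varphi_sx_*$. By (\ref{comp}),
\[
|y(s)|\le CP_s|y(0)|\le C\eps,\qquad y(s)=\Phi(s,0)P_sy(0)+O(\eps P_s|y(0)|).
\]
By Jensen's inequality, $\big(P_{T-s}(P_s|y(0)|)^2\big)_i\le V(x)_i$. Now apply Duhamel's formula with the linearization along $\varphi_sx_*$. This linearization is the same at all vertices, so it commutes with $P_s$. The linear term vanishes at vertex $i$ and time $T$, because $(Py(0))_i=0$. Therefore
\[
y_i(T)=\frac12\int_0^T\Phi(T,s)\Big(P_{T-s}f''(\xi(s))\big[\Phi(s,0)P_sy(0)\big]\Big)_ids+O(\eps V(x)_i).
\]
The integral is a quadratic form in $x$ bounded by $CV(x)_i$. Taylor's formula gives
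\begin{align*}
\Psi(\bar x_i^+)&=\Psi(\varphi_Tx_*)+\Psi'y_i(T)+O(\eps V(x)_i),\\
(P\Psi(\varphi_Tx))_i&=\Psi(\varphi_Tx_*)+\tfrac12\big(P(\Psi\circ\varphi_T)''(\xi(0))[y(0)]\big)_i+O(\eps V(x)_i).
\end{align*}
Subtracting and using (\ref{flow}), we obtain a form $Q$ as in the statement with
\begin{equation}\label{det}
\begin{split}
\vt(\bar x^+)&=P\vt+Q(x)+O(\eps V(x)),\\
z(\bar x^+)&=JPz+O(\eps P|z|)+O(V(x)).
\end{split}
\end{equation}

Next let $\Delta(s)=x(s)-\bar x(s)$, and let $\mu$ solve (\ref{lin}) with $\mu(0)=0$. Applying (\ref{comp}) to $\Delta-\zeta$ and $\mu-\zeta$ gives
\[
|\Delta(s)|+|\mu(s)|\le C|\zeta(s)|+C\int_0^sP_{s-s'}|\zeta(s')|\,ds' .
\]
With (\ref{det}), this proves (\ref{s4}). The vector $\zeta_j(s)$ is Gaussian with variance at most $Cq_j\le C\eps^2$. Hence
\[
\E|\Delta(s)|^p+\E|\mu(s)|^p\le C\eps^{p-2}\rho(s),\qquad p=2,3,4 .
\]
Bounds of this form are preserved by (\ref{comp}), since $\int_0^sP_{s-s'}\rho(s')\,ds'\le C\rho(s)$.

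From $f(\bar x+\Delta)-f(\bar x)=A\Delta+O(\eps|\Delta|+|\Delta|^2)$ we get $\E|\Delta-\mu|^2\le C\eps^2\rho(s)$. Expanding one order further and taking expectations,
\[
\Big(\frac d{ds}+\cL-f'(\bar x)\Big)\E\Delta=\tfrac12\E f''(\xi)[\mu]+O(\eps\rho(s)).
\]
Thus $|\E\Delta|\le C\rho(s)$ and $\E\Delta=\mu_2+O(\eps\rho(s))$, where $\dot\mu_2=(A-\cL)\mu_2+\frac12\E f''(\xi)[\mu]$ and $\mu_2(0)=0$. For $\nu=\Psi(x^+)-\Psi(\bar x^+)$, Taylor's formula now gives
\begin{equation}\label{nu}
|\E\nu|+\E|\nu|^2\le C\rho,\qquad \E|\nu-\Psi'\mu(T)|^2\le C\eps^2\rho .
\end{equation}
It also shows that the first component of $\E\nu$ is $\sigma^2b+O(\eps\rho)$, where
\[
\sigma^2b=Z(0)\cdot\mu_2(T)+\tfrac12\E\,\Theta''(\xi(0))[\mu(T)].
\]
This proves (\ref{s3}).

Finally, $\Pi$ commutes with $\Phi(T,0)$, so $\Psi'\eta^+=\cA\Psi'\eta+\Psi'\mu(T)$. By (\ref{det}),
\[
\psi^+=\cA\psi+(0,\alpha)+\beta+\nu,\qquad e^+=\cA e+(0,\alpha)+\beta+(\nu-\Psi'\mu(T)),
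\]
with deterministic $\alpha=O(\eps P|z|)$ and $\beta=O(V(x))$. All deterministic terms here are $O(\eps)$, and $|\alpha|^2\le C\eps^2\cE(\psi)$. Squaring and using (\ref{lyap}), (\ref{s0}) and (\ref{nu}) gives (\ref{s2}). It also gives (\ref{s1}), once $\eps_0$ is small enough to absorb $C\eps\cE(\psi)$.
\end{proof}

\medskip\noindent\textbf{The noise in one block.}
Start a block at time $0$ from a deterministic state, and solve (\ref{lin}) with $\eta(0)=0$. A subscript $k$ or $l$ now denotes the value of a field at time $kT$ or $lT$. For $h\in L^2$ and $l\le l_*$, the Cauchy--Schwarz inequality and (\ref{green}) give
\begin{equation}\label{cs}
\int_0^{lT}(P_{lT-s}|h(s)|)_i\,ds\le\Big(\int_0^{lT}p_{2s}(i,i)\,ds\Big)^{1/2}\|h\|_{L^2}\le C\sqrt r\,\|h\|_{L^2}.
\end{equation}

\begin{lem}\label{noise}
Let $G:\mathbb R^{2n}\to\mathbb R$ be $C$-Lipschitz. Let $M_k$ be $G(x_{k+1},\eta_{k+1})$ minus its conditional expectation at time $kT$. For every $i$ and $l\le l_*$, each of
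\[
|(\Sigma_lM)_i|,\qquad |(\eta_l)_i|,\qquad \sup_{s\le T}|\zeta_i(s)|
\]
exceeds $\lambda>0$ with probability at most $CNe^{-c\lambda^2/(\sigma^2r)}$.
\end{lem}

\begin{proof}
We use Gaussian concentration \cite{Le}: if adding $\int h$ to a Brownian path changes a functional $X$ by at most $L\|h\|_{L^2}$, then $\E e^{t(X-\E X)}\le e^{t^2L^2/2}$. Make such a change during step $k$. By (\ref{comp}), $x_{k+1}$ and $\eta_{k+1}$ change by at most $C\sigma\int_0^TP_{T-s}|h(s)|\,ds$. So, conditionally on the past, $(P^{l-1-k}M_k)_i$ satisfies the hypothesis with
\[
L_k^2=C\sigma^2\int_{(l-1-k)T}^{(l-k)T}p_{2s}(i,i)\,ds .
\]
Since $\sum_kL_k^2\le C\sigma^2r$, successive conditioning and Markov's inequality give the first bound.

The second holds because $\eta_i(t)$ is centered Gaussian with covariance
\begin{equation}\label{cov}
\sigma^2\int_0^tp_{2\tau}(i,i)\,\Phi(t,t-\tau)BB^T\Phi(t,t-\tau)^T\,d\tau=O(\sigma^2r).
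\end{equation}

For the third, diagonalizing $\cL$ gives $\E|\zeta_i(s)-\zeta_i(s')|^2\le C\sigma^2|s-s'|$. On an interval of length $1/N$, the Sudakov--Fernique inequality therefore bounds the expected supremum of each component by $C\sigma N^{-1/2}\le C\sigma\sqrt r$. The variance is at most $C\sigma^2r$. Apply the Borell--TIS inequality \cite{AT} on each of the $NT$ intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{expansion}(a)]
Suppose that at the start of a block, for some base point,
\begin{equation}\label{start}
|\vt_0|\le C_1\delta,\qquad |z_0|\le C_1\delta .
\end{equation}
We choose $C_1$ below and take $\delta_0\le C_1^{-2}$. Until that choice, no constant depends on $C_1$. The first block satisfies (\ref{start}).

Work on the event that all quantities in Lemma~\ref{noise} are at most $\delta$, for $G=\vt$ and $G=|\Psi|^2$, with $\zeta$ restarted at every step. We claim that $|x_l-\xi(0)|\le\eps_0$ and
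\begin{equation}\label{energy}
|\psi_l|^2+\tfrac12\Sigma_l\cE(\psi)\le\|\psi_0\|_\infty^2+C\Sigma_l\rho+\delta\le C\delta\qquad(l\le l_*).
\end{equation}
Assume this for the earlier indices. Iterating (\ref{s1}) with $\eps=\eps_0$ and using (\ref{sumrho}) gives (\ref{energy}). Also $|x_{l-1}-\xi(0)|\le C|\psi_{l-1}|\le C\sqrt\delta$. By (\ref{comp}), $|x_l-\xi(0)|\le C\sqrt\delta\le\eps_0$, which completes the induction.

Now (\ref{s3}), (\ref{s4}) and (\ref{energy}) give
\[
|\vt_l-P^l\vt_0|\le C_2\delta,\qquad \|z_l\|_\infty\le\tfrac14\|z_{l-1}\|_\infty+C_2\delta .
\]
Take $C_1=2C_2$. Then $|z_l|\le C_1\delta$ throughout the block. By (\ref{green}), $\osc\vt_{l_*}\le C_1\delta+2C_2\delta=2C_1\delta$. Moving the base point to the midpoint of the phases restores (\ref{start}) for the next block.

Between the times $lT$, (\ref{comp}) gives $|x(t)-\xi(t)|\le C\delta$. So the local phases agree with the continuous lifts up to a common constant, and $\osc\theta\le C\delta$ at all times in the block. The Markov property and a union bound over the vertices and the steps begun by time $t_*$ finish the proof.
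\end{proof}

\begin{proof}[Proof of Theorem~\ref{expansion}(b)]
We may assume $\sigma^2r\le\delta^4$, since otherwise the claim is empty. In each block we now require the quantities in Lemma~\ref{noise} to be at most $\delta^2$, and we include $G(x,\eta)=\min(|\Psi(x)-\Psi'\eta|^2,1)$. By the proof of (a), Lemma~\ref{step} applies at every step with $\eps=C\delta$.

Since $e_0=\psi_0=O(\delta)$, iterating (\ref{s2}) and using (\ref{energy}) gives $\Sigma_l\cE(e)\le C\delta^2$. By (\ref{s0}),
\[
\Sigma_lV(x-\eta)\le C\delta^2,\qquad \Sigma_lV(x)\le C\delta .
\]
As $|Q|\le CV$, polarization and the Cauchy--Schwarz inequality give $\Sigma_lQ(x)=\Sigma_lQ(\eta)+O(\delta^{3/2})$. Iterating (\ref{s3}), we obtain
\begin{equation}\label{second}
\vt_l=P^l\vt_0+\Sigma_l\big(Q(\eta)+\sigma^2b\big)+O(\delta^{3/2}).
\end{equation}

\emph{The quadratic term is close to its mean.}
Put $\chi=\Psi'\eta$, $X=(\Sigma_lQ(\eta))_i$ and $Y=(\Sigma_l\cE(\chi))_i$. Then $X$ and $Y$ are quadratic forms in finitely many Wiener integrals, and $|X|\le CY$. Write $\eta_{k+1}=\Phi(T,0)P\eta_k+\mu^{(k)}$. By (\ref{lyap}),
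\begin{equation}\label{linenergy}
|\chi_{k+1}|^2\le P|\chi_k|^2-\tfrac34\cE(\chi_k)+2\cA\chi_k\cdot\Psi'\mu^{(k)}+|\Psi'\mu^{(k)}|^2 .
\end{equation}
Taking expectations and iterating gives $\E Y\le C(\Sigma_l\rho)_i\le C\delta$.

Now replace $\dot w$ by a deterministic $h$ with $\|h\|_{L^2}=1$. By (\ref{comp}) and (\ref{cs}), $\Sigma_{l'}|\mu|\le C\sigma\sqrt r$ for all $l'\le l_*$. Hence $|\mu^{(k)}|$ and $|\chi_k|$ obey the same bound, and (\ref{linenergy}) gives $Y\le C\sigma^2r$.

It follows that $X=\sum_\alpha\lambda_\alpha\mathsf g_\alpha^2$ with independent standard normal $\mathsf g_\alpha$, where $\max|\lambda_\alpha|\le C\sigma^2r$ and $\sum|\lambda_\alpha|\le C\delta$. Bernstein's inequality \cite[\S2.8]{Ve} yields
\[
\Prob\{|X-\E X|>\delta^2\}\le2e^{-c\delta^3/(\sigma^2r)} .
\]
After excluding these events, we may replace $Q(\eta)$ by $\E Q(\eta)$ in (\ref{second}).

\emph{Computation of the mean.}
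The vector $U=\Sigma_l(\E Q(\eta)+\sigma^2b)$ is exactly proportional to $\sigma^2$ and does not depend on $x_0$. We may therefore compute it by taking $x_0=\xi(0)$ and letting $\sigma\to0$, with the network and $t=lT$ fixed.

In this limit $x=\xi+\eta+\eta^{(2)}+O(\sigma^3)$ in every $L^p$, where $\dot\eta^{(2)}=(A-\cL)\eta^{(2)}+\frac12f''(\xi)[\eta]$ and $\eta^{(2)}(0)=0$. This is the usual small-noise expansion \cite[Ch.~2]{FW}. Formula (\ref{s3}) applies with $\eps=\sqrt\sigma$ outside an event of probability $o(\sigma^2)$, so $\E\vt_l=U+o(\sigma^2)$. On the other hand, Taylor's formula gives $\E\vt_l=Z(0)\cdot\E\eta^{(2)}(t)+\frac12\E\Theta''(\xi(0))[\eta(t)]+o(\sigma^2)$. Equating the coefficients of $\sigma^2$,
\[
U=\tfrac12\E\,\Theta''(\xi(0))[\eta(t)]+\tfrac12\int_0^tP_{t-s}\,\E\, Z(s)\cdot f''(\xi(s))[\eta(s)]\,ds .
\]
This identity holds for every $\sigma$. By (\ref{cov}), up to a vector with equal entries,
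\[
U=\sigma^2\int_0^t\!\!\int_\tau^tK(s,\tau)P_{t-s}\pi_\tau\,ds\,d\tau+O(\sigma^2r).
\]

We have $\|\pi_\tau\|_\infty\le\min(1,r/\tau)$ and $t\le CNr$, so $\int_0^t\|\pi_\tau\|_\infty d\tau\le Cr\log N$. By Lemma~\ref{average} in the Appendix, replacing $K(s,\tau)$ by $K(\tau)$ costs $O(\sigma^2r\log^3(N+r))$. Note that $K(\tau)$ does not depend on the base point. By (\ref{tail}),
\[
\sigma^2\int_0^sK(\tau)\pi_\tau\,d\tau=\omega+O(\sigma^2\|\pi_s\|_\infty).
\]
Therefore $\osc(U-u(t))\le C\sigma^2r\log^3(N+r)$.

\emph{Conclusion.}
If the block starts at $t_0$, we have shown for $t=lT$ that
\begin{equation}\label{block}
\osc\big(\theta(t_0+t)-P_t\theta(t_0)-u(t)\big)\le C\delta^{3/2}+C\sigma^2r\log^3(N+r).
\end{equation}
This extends to $t=lT+s$ with $0\le s\le T$ and $l<l_*$. Indeed, linearization about $\xi$ gives $\theta(t_0+t)=s+P_s\theta(t_0+lT)+O(\delta^2)$. Also $u(t)=P_su(lT)+O(\sigma^2r)$, since $\|\omega\|_\infty\le C\sigma^2r$.

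Finally, $u(t_0+t)=P_tu(t_0)+u(t)$. By (\ref{green}), each complete block halves $\osc(\theta-u)$ and adds at most the right side of (\ref{block}). Summing the geometric series proves (b).
\end{proof}

It remains to express $m$ and $r$ through $\kappa$. Put $\ell=\sum_{i=1}^{N-1}R_{i,i+1}$, so that $R\le\ell$.

\begin{lem}\label{count}
We have $m\le1+2\sqrt{N\ell/g}$ and $m\le1+NR/g$. If $D$ is dissipative, then $\ell\le2\kappa(D)$.
\end{lem}

\begin{proof}
Let $I\ni i$ be a set of vertices of resistance diameter $R_I$. Comparing $h_i$ with the mean of $h$ over $I$ gives
\[
|h_i|\le|I|^{-1/2}\|h\|_2+(R_I/g)^{1/2}(h^T\cL h)^{1/2}.
\]
Hence, for $\lambda>0$,
\begin{equation}\label{cluster}
(\lambda+\cL)^{-1}_{ii}=\max_h\frac{h_i^2}{\lambda\|h\|_2^2+h^T\cL h}\le\frac1{\lambda|I|}+\frac{R_I}g .
\end{equation}
Taking $\lambda=1$ and the whole vertex set gives the second bound. For the first, place vertex $i$ at the point $\sum_{j<i}R_{j,j+1}$ and cut $[0,\ell]$ into $k$ equal parts. This splits the vertices into at most $k$ sets with $R_I\le\ell/k$. Thus $m\le k+N\ell/(kg)$, and we take $k=\lceil\sqrt{N\ell/g}\,\rceil$.

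Let $D$ be dissipative, and put $M=-\hat D$ and $H=(M+M^T)/2>0$. Then $MS(-D)^+S^T=\Lambda$, so $\ell=\Tr(M^{-1}\Lambda)$. For $v=My$,
\[
v^TM^{-1}v=y^THy=v^Ty\le(v^TH^{-1}v)^{1/2}(y^THy)^{1/2}.
\]
So $v^TM^{-1}v\le v^TH^{-1}v$. Summing over the columns of $S$ gives $\ell\le\Tr(H^{-1}\Lambda)=2\kappa(D)$.
\end{proof}

\begin{df}
Fix $f$, $\xi$, $B$ and $\sigma$. A sequence of networks (\ref{net}) with $N\to\infty$ is \emph{coherent} if $\sup\{\osc\theta(t):t\le\exp(N^{1/4})\}$ tends to $0$ in probability.
\end{df}

\begin{cor}\label{main}
A sequence of networks (\ref{net}) with dissipative $D$ is coherent if $g/(N^{1/3}\kappa(D))\to\infty$.
\end{cor}

\begin{proof}
By Lemma~\ref{count}, $\ell/g=o(N^{-1/3})$. Hence $r=o(N^{-1/3})$ and $m=o(N^{1/3})$. Apply Theorem~\ref{expansion}(a) with an arbitrary fixed small $\delta$.
\end{proof}

\section{Generalizations}

\noindent A) \emph{Matrices that are not dissipative.} Corollary~\ref{main} used $\kappa$ only to bound $\ell$. So networks (\ref{net}) are coherent whenever $g/(N^{1/3}\ell)\to\infty$ for some numbering of the vertices. Suppose that all nonzero weights are at least $1$. Numbering the vertices by a depth-first search of a spanning tree gives $\ell\le2(N-1)$. Such networks are therefore coherent if
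\begin{equation}\label{condA}
g/N^{4/3}\to\infty .
\end{equation}

\noindent B) \emph{A condition on the resistance alone.} By the second bound in Lemma~\ref{count}, $m=o(N^{1/2})$ and $r=o(N^{-1/2})$ whenever
\begin{equation}\label{condB}
g/(N^{1/2}R)\to\infty .
\end{equation}
So (\ref{condB}) also implies coherence.

\smallskip
\noindent C) \emph{Other initial data.} The initial condition was used only through (\ref{start}). Theorem~\ref{expansion} thus holds if all oscillators start within $c\delta$ of one point of the cycle. The initial phases are then taken from one local branch, and $u(t)$ is replaced by $u(t)+P_t\theta(0)$.

\section{Examples}

We now show that the three conditions cannot be weakened. The oscillator enters through $K(0)$ and through
\[
\Omega=\int_0^\infty\frac{K(\tau)}{\sqrt{8\pi\tau}}\,d\tau .
\]
This improper integral converges because $K$ is bounded and has a bounded primitive.

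Both numbers are nonzero for the planar oscillator
\begin{equation}\label{ex}
f(x)=\big[2\pi\mathrm i+(1-|x|^2)+\mathrm i(1-|x|^2)^2\big]x,\qquad x\in\mathbb C,\quad B=I .
\end{equation}
To see this, write $x=e^{2\pi\mathrm it}(1+v_1+\mathrm iv_2)$. The linearized equations are $\dot v_1=-2v_1$ and $\dot v_2=0$. In this frame $Z\cdot v=v_2/(2\pi)$ and $\frac12Z\cdot f''[v]=(4v_1^2-2v_1v_2)/(2\pi)$. Hence $K(\tau)=(2/\pi)e^{-4\tau}>0$.

We use two networks. The \emph{tapered cable} is the path with weights $d_{j,j+1}=1+j/N$. The \emph{double star}, for even $N$, consists of two stars with $N/2-1$ leaves each. Its edges have weight $1$ in the first star and weight $2$ in the second. The centers $o$ and $o'$ are joined by an edge of weight $1$, so $R=5/2$.

\begin{thm}\label{sharp}
Fix $f$, $\xi$, $B$ and $\sigma$. For every sufficiently large fixed $\gamma$, each of the following estimates holds with probability tending to $1$ as $N\to\infty$, simultaneously for all $N\le t\le\exp(N^{1/4})$. The constant $C$ depends only on $f$, $\xi$ and $B$.
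\begin{itemize}
\item[(a)] The tapered cable is dissipative, with $(N-1)/4\le\kappa(D)\le(N-1)/2$. If $g=\gamma N^{4/3}$, then
\[
\big|\theta_1(t)-\theta_N(t)-c_*\Omega\,\sigma^2\gamma^{-3/2}\big|\le C\sigma^3\gamma^{-9/4},
\]
where $c_*=2(\sqrt2-1)(1-\sqrt2\log2)>0$.
\item[(b)] For the double star with $g=\gamma N^{1/2}$,
\[
\big|\theta_o(t)-\theta_{o'}(t)-\tfrac1{16}K(0)\,\sigma^2\gamma^{-2}\big|\le C\sigma^3\gamma^{-3}.
\]
\end{itemize}
In particular, for all large $\gamma$, the cable is not coherent if $\Omega\ne0$, and the double star is not coherent if $K(0)\ne0$. For the oscillator (\ref{ex}), divergence of the ratio cannot be replaced by any fixed lower bound in Corollary~\ref{main}, in (\ref{condA}), or in (\ref{condB}).
\end{thm}

\begin{proof}
By Lemma~\ref{count}, $mr\le2\gamma^{-3/2}+o(1)$ in (a) and $mr\le\frac{25}4\gamma^{-2}+o(1)$ in (b). In both cases $r=O(N^{-1/3})$. Apply Theorem~\ref{expansion}(b) with $\delta=3\sigma^2\gamma^{-3/2}$ and $\delta=7\sigma^2\gamma^{-2}$, respectively.

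Let $\bar\omega$ be the mean of $\omega$ and let $v=\cL^+\omega$. Then $u(t)=t\bar\omega+v-P_tv$. Blocks have length $O(N^{2/3})$, so (\ref{green}) gives $\osc P_tv=o(1)\osc v$ for $t\ge N$. By (\ref{tail}), $|\omega_i|\le Cq_i$, and hence $\osc v\le2(R/g)\sum_i|\omega_i|\le C\sigma^2mr$. So it suffices to compute the limits of the relevant differences of $v$.

\smallskip
(a) Write $D=-S^TWS$ with $W=\operatorname{diag}(1+j/N)$, so that $\hat D=-\Lambda W$. For $y\in\mathbb R^{N-1}$, with $y_0=y_N=0$,
\[
y^T\Lambda Wy=\sum_{j=0}^{N-1}\Big(1+\frac{2j+1}{2N}\Big)(y_{j+1}-y_j)^2+\frac1{2N}\sum_{j=0}^{N-1}(y_{j+1}^2-y_j^2).
\]
The last sum vanishes. Thus $2\Lambda\le-(\hat D+\hat D^T)\le4\Lambda$, which gives dissipativity and the bounds on $\kappa$.

Let $j/N\to s\in(0,1)$ and fix $\lambda>0$. In the variational formula (\ref{cluster}), consider the window $|i-j|\le N^{5/6}$. Dropping the terms outside the window gives an upper bound, and requiring $h=0$ outside it gives a lower bound. Inside the window the weights are $1+s+o(1)$, and the window is much longer than the decay length $\sqrt{g/\lambda}$. Both bounds are therefore asymptotic to the value $(\lambda^2+4\lambda g(1+s))^{-1/2}$ for the infinite uniform chain. Thus
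\[
\sqrt g\int_0^\infty e^{-\lambda\tau}p_\tau(j,j)\,d\tau\to\big(4\lambda(1+s)\big)^{-1/2}.
\]
By the continuity theorem for Laplace transforms, and since $\sqrt g/N\to0$, the measures $\sqrt g\,(\pi_\tau)_j\,d\tau$ converge weakly on bounded intervals to $(8\pi(1+s)\tau)^{-1/2}d\tau$.

For fixed $\tau$ and large $N$, apply (\ref{cluster}) with $\lambda=1/\tau$ and an interval of $\lceil\sqrt{g\tau}\,\rceil$ vertices. For every $j$ this gives
\[
\tau p_\tau(j,j)\le\int_0^\tau p_{\tau'}(j,j)\,d\tau'\le C\sqrt{\tau/g}.
\]
By (\ref{tail}), $\sqrt g\,\omega_j$ is then uniformly bounded, and times beyond $\tau$ contribute $O(\sigma^2\tau^{-1/2})$ to it. Consequently
\[
\sqrt g\,\omega_j\to\sigma^2\Omega\,(1+s)^{-1/2}.
\]

Summing $\cL v=\omega-\bar\omega$ over the first $j$ vertices gives
\[
g(1+j/N)(v_j-v_{j+1})=\sum_{i\le j}(\omega_i-\bar\omega).
\]
Since $N^2g^{-3/2}=\gamma^{-3/2}$, dominated convergence yields
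\[
v_1-v_N\to\frac{\sigma^2\Omega}{\gamma^{3/2}}\int_0^1\frac{2(\sqrt{1+s}-1)-2(\sqrt2-1)s}{1+s}\,ds=c_*\Omega\,\sigma^2\gamma^{-3/2}.
\]

(b) Let $F(\lambda)=\int_0^\infty e^{-2\lambda\tau}K(\tau)\,d\tau$ for $\lambda>0$, and $F(0)=0$. Then $\omega_i=\sigma^2F(\cL)_{ii}$. The function $F$ is bounded by (\ref{tail}), and $2\lambda F(\lambda)\to K(0)$ as $\lambda\to\infty$.

Vectors with zero sum that are supported on the leaves of one star are eigenvectors of $\cL$. The eigenvalue is $g$ for the first star and $2g$ for the second. They carry all but $O(1/N)$ of the spectral mass at a leaf. So $g\omega_i\to\sigma^2K(0)/2$ at the leaves of the first star, and $g\omega_i\to\sigma^2K(0)/4$ at those of the second. At the centers $\omega_i=O(1)$. Summing $\cL v=\omega-\bar\omega$ over the first star gives
\[
g(v_o-v_{o'})=\frac12\Big(\sum_{\rm first}\omega_i-\sum_{\rm second}\omega_i\Big)=\frac Ng\Big(\frac{\sigma^2K(0)}{16}+o(1)\Big).
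\]
Dividing by $g$ finishes the proof.
\end{proof}

\section{Discussion}

In the cable of Theorem~\ref{sharp}, linearization predicts phase differences of order $N^{-1/6}$. In the double star it predicts $N^{-1/4}$. For the oscillator (\ref{ex}) the true differences do not tend to zero, however small the fixed noise is. Each frequency shift $\omega_i$ is tiny, but the network must carry their accumulated imbalance through its resistance. This produces the term $\sigma^2mr$, which can dominate the fluctuations $\sigma\sqrt r$. There is no conflict with an expansion in $\sigma$ at fixed $N$, such as that of \cite{M10}. The examples show that its leading term is not uniformly accurate in $N$.

Our thresholds are optimal over classes of networks, and a particular network may need less coupling. On a vertex-transitive network, for instance, $\omega$ is constant and the leading detuning disappears. We have not treated the signed or asymmetric matrices allowed in \cite{M10}, nor partial coupling, nor the variance of the common phase. The examples belong to the class considered in \cite{M10}, so they limit any improvement of (\ref{cheb}) in that generality as well. For the upper bounds, some restriction on how the variables are coupled is necessary, because unequal diffusion can destabilize long waves even without noise \cite{Ku}.

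\section*{Appendix. An averaging estimate}

\begin{lem}\label{average}
If $h$ is a continuous $1$-periodic function with mean zero, then
\[
\Big\|\int_0^th(s)P_s\,ds\Big\|_{\infty\to\infty}\le C\|h\|_\infty\log N\,\log(2+t).
\]
\end{lem}

\begin{proof}
For complex $s$ with $\operatorname{Re}s\ge0$, the matrix $P_s$ is a contraction in the Euclidean norm, so $\|P_s\|_{\infty\to\infty}\le\sqrt N$. For $s>0$ this norm equals $1$. The three lines theorem in the variable $\log s$ gives $\|P_s\|_{\infty\to\infty}\le N^{|\arg s|/\pi}$. Cauchy's formula on the circle of radius $s/(4\log N)$ about $s>0$ then gives $\|\partial_sP_s\|_{\infty\to\infty}\le Cs^{-1}\log N$. Bound the integral over $[0,\min(t,1)]$ directly. On the remainder integrate by parts, using that the primitive of $h$ is bounded by $\|h\|_\infty$.
\end{proof}

\end{document}
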